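# Compressing Multi-Modal Policies Can Cost Exponentially Many Samples in Cooperative Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized softmax policy gradient (DecSPG) generates multi-modal policies, which are usually compressed to Gaussians in practice. Zhang, Balim and Li gave an example in which one such compression prevents exploration. We show that, in the worst case, no choice of update rule repairs this without extra memory. For all large $n$ and $M$, we construct random one-step cooperative games with $n$ agents and scalar actions, whose reward depends only on which of at most $M$ intervals each action falls in. From a Gaussian initialization, DecSPG reaches return $0.99$ in $\mathrm{poly}(n,M)$ epochs, even with inverse-polynomial errors in every update. A diffusion-policy implementation with tabular critics and exact loss minimization needs $\mathrm{poly}(n,M)$ episodes. In contrast, every learner that carries at most $cnM$ bits between batches needs $2^{cn}$ episodes to exceed expected return $0.01$, where $c>0$ is an absolute constant. The memory threshold is tight up to a logarithmic factor. Without a memory limit, Gaussian policies lose nothing in episode count in piecewise-constant games where no state is revisited. With revisits, exponentially many states and stationary policies, an exponential gap returns.

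## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents must find a good joint action among exponentially many, guided by a shared reward. Decentralized softmax policy gradient (DecSPG) [2] lets each agent reweight its policy by the exponential of its averaged $Q$ function. The resulting policies can have many modes, so implementations usually replace them by members of a small class.

Zhang, Balim and Li [1] argued that this replacement harms exploration. They built a game in which Gaussian-projected DecSPG reaches the goal with probability at most $0.45^n$. They then proposed decentralized diffusion policy learning (DDPL), trained by importance sampling score matching (ISSM), and bounded the total variation (TV) error of one update. Vu et al. [3] have since studied approximation and statistical trade-offs for diffusion policies.

The lower bound of [1] concerns one update rule, one initialization and one batch size. In that example, each agent could locate its best action by trying a grid of Gaussian means. The main question is therefore still open: *are there games that expressive policies solve with polynomially many samples, but that no update rule for a small policy class solves efficiently?*

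We answer yes, by treating the policy as memory. An on-policy method discards each batch, so whatever it has learned must be held in its parameters. A policy with $M$ modes can keep evidence about $M$ alternatives, and a finite-precision Gaussian cannot. We construct games in which DecSPG uses a constant fraction of its modes in this way, and in which no efficient learner can do without that information.

Memory lower bounds are known in other settings. They are exponential for parity learning [4], where the efficient algorithm is Gaussian elimination, and polynomial for convex optimization [5]. Memory-restricted black-box search was formulated in [6], and population-size separations are known for particular evolutionary algorithms [7]. Here the lower bound covers all low-memory learners, and the efficient algorithm is an unmodified policy gradient method. We know of no earlier separation with both properties.

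Our lower bound adapts the layered pebbling argument of [8] and the prediction arguments of [9, 10]. Making a learning dynamic execute a program has precedents for general-sum games [11] and for stochastic gradient descent [12]. Reusing storage by undoing earlier steps is an idea from reversible computation [13]. Our clock follows a self-avoiding path of joint actions, as do the games of [14]. Those games make multiplicative weights exponentially slow, whereas we choose the rewards next to the path so that it moves at constant speed and tolerates errors.

**Contributions.**

- First (Section 3), we give one-step games that inexact DecSPG solves in polynomial time, while every learner with $cnM$ bits of memory needs $2^{cn}$ episodes. This covers every finite-precision on-policy rule over Gaussians, small Gaussian mixtures or any other class with a small covering number.
- Then (Section 4), we prove a polynomial sample bound on these games for DDPL with tabular critics, rounded training samples and exact loss minimization.
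- Finally (Section 5), we show that the memory threshold is tight up to a logarithm, and that without it an exponential gap in piecewise-constant games requires revisited states.

*Notations.* We write $[n]=\{1,\dots,n\}$, and $-i$ for the agents other than $i$. The indicator of an event is $\mathbb I(\cdot)$. The expression $x=y\pm\delta$ means $|x-y|\le\delta$. The constants $c,C,C_0$ are positive and absolute.

## 2 Preliminaries

### 2.1 Cooperative Multi-Agent Reinforcement Learning

**One-step games.** Until Section 5, we consider identical-interest Markov games that terminate after one step. Agent $i$ chooses $a_i\in\mathbb R$, and the team receives $r(\mathbf a)\in[0,1]$. For a decentralized policy $\pi=\pi_1\times\cdots\times\pi_n$, put

$$J(\pi)=\mathbb E_{\mathbf a\sim\pi}\,r(\mathbf a),\qquad \bar Q_i^\pi(a_i)=\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}}\,r(a_i,\mathbf a_{-i}).$$

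**Modes.** Each agent's action line is partitioned into at most $M$ known intervals of positive length, called *modes*. The reward depends only on the modes played. We write $\pi_i(y)$ for the probability of mode $y$.

### 2.2 Learners with Bounded Memory

An *$S$-bit learner* has at most $2^S$ memory states and runs for $K$ epochs. In each epoch it chooses a batch of $B$ joint actions, observes their rewards, and moves to a new memory state. The batch and the transition may depend arbitrarily on the current state, the epoch number and a read-only random tape independent of the game. The transition may also depend on the observed rewards. The output policy is a function of the final state and the tape.

The learner uses $KB$ episodes. It may be centralized, its actions may be correlated, and it has unlimited time and workspace for processing a batch. Everything retained between batches counts toward $S$, including policy parameters, optimizer state, a persistent critic and any replay buffer.

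## 3 Comparing Multi-Modal Policies with Compressed Policies in MARL

### 3.1 DecSPG with Inexact Updates

Start from $\pi_i^0=\mathcal N(0,1)$ for every agent. The DecSPG target in epoch $t$ is

$$\pi_i^{\star,t+1}(a_i)\propto\pi_i^t(a_i)\exp\big(\eta\,\bar Q_i^{\pi^t}(a_i)\big).$$

A run is *$\epsilon$-accurate* if the mode probabilities of $\pi_i^{t+1}$ and $\pi_i^{\star,t+1}$ are within TV distance $\epsilon$ for all $i$ and $t$. The errors may be adversarial. This condition is implied by the per-update TV condition in [1].

### 3.2 A Multi-Agent Example

Set

$$h=\lfloor n/2\rfloor,\quad q=\Big\lfloor\frac{M}{2\cdot10^5}\Big\rfloor,\quad m=12q,\quad I_0=2mh,\quad I=200I_0,\quad P=40I-1,$$

and let $\Lambda=C_0\log(nM)$ with $C_0$ large. There are $h$ *memory agents* and $h$ *clock agents*, each group indexed by $[h]$. If $n$ is odd, the remaining agent has a single mode.

**Keys.** For each *layer* $\ell\in[h+1]$ and each $j\in[m]$ there is a key $x_{\ell,j}\in\{0,1\}^h$. Each bit $x_{\ell,j,i}$ has an *address* $p_{\ell,j,i}\in[m]$. The keys of layer $1$ are all ones. In layer $h+1$, all keys equal one string $x^\star$, and the address of bit $i$ is the same for every $j$. Subject to these constraints, all bits and addresses are independent and uniform. They are the only randomness in the game.

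**Program.** The game encodes a list of $I$ instructions. Initially key $(1,1)$ is *selected*, and exactly the bits of layer $1$ are *stored*. For each $(\ell,j)\in[h]\times[m]$, in lexicographic order, the list contains two instructions:

- $\mathrm{Write}(\ell,j)$ stores the bits of layer $\ell+1$ that have address $j$. If $\ell>1$, it also erases the bits of layer $\ell-1$ that have address $j$.
- A *switch* moves the selection to the next key in lexicographic order.

These are the first $I_0$ instructions. The remaining ones are switches back and forth between keys $(h+1,1)$ and $(h+1,2)$.

**Memory agents.** A memory agent has $4m$ modes $(e,j,u)\in\{0,1\}\times[m]\times\{0,1\}$. We call $e$ the *bank*, $(e,j)$ the *slot* and $u$ the *bit*. Key $(\ell,j)$ lives in slot $(\ell\bmod2,j)$. After $b$ instructions, define

$$Z_i^b(e,j,u)=\mathbb I\big(\text{the selected key lives in }(e,j)\big)-\#\{\ell\equiv e\ (\mathrm{mod}\ 2):x_{\ell,j,i}\text{ is stored and differs from }u\}.$$

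A slot holds bits from at most two layers, and the selected slot holds exactly the selected key. Hence $Z_i^b$ takes values in $[-2,1]$, equals $1$ at exactly one mode $y_i^b$, and is at most $0$ elsewhere. The profile $\mathbf y^b=(y_i^b)_i$ spells the selected key.

Let $D_i^b=Z_i^b-Z_i^{b-1}$, so that $|D_i^b|\le1$. Let $F_b$ be $h/20$ times the number of switches before instruction $b$. Define

$$f_b(\mathbf y)=F_b+\frac1{40}\sum_{i=1}^h\begin{cases}1+D_i^b(y_i),&\text{if $b$ is a switch},\\ \mathbb I(\mathbf y_{-i}=\mathbf y_{-i}^b)\,D_i^b(y_i),&\text{if $b$ is a write}.\end{cases}$$

For a switch, $f_b$ does not depend on the keys. For a write, $D_i^b$ vanishes on the bank of the selected key. Thus a write reveals something only when $h-1$ agents spell the key and the remaining agent explores the other bank.

**Clock agents.** A clock agent has modes $0,1,\dots,\lceil P/h\rceil$, at most $M$ in total. Let $\mathbf v^0=\mathbf 0$. For $\sigma\in[P]$, *move* $\sigma$ produces $\mathbf v^\sigma$ from $\mathbf v^{\sigma-1}$ by adding one to the mode of agent $i\equiv\sigma\pmod h$. Put $\phi(\mathbf v^\tau)=\tau$. For any other profile $\mathbf v$, let $A(\mathbf v)$ be the set of $\tau$ such that $\mathbf v$ and $\mathbf v^\tau$ differ in exactly one coordinate, and put

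$$\phi(\mathbf v)=\begin{cases}\tau+\frac12,&A(\mathbf v)=\{\tau,\tau+1\},\\0,&A(\mathbf v)=\emptyset,\\ \min A(\mathbf v),&\text{otherwise}.\end{cases}$$

**Reward.** Each instruction lasts 40 clock positions. Let $b(\tau)=\lfloor\tau/40\rfloor+1$ and $R=I(41+h/20)$. With $b=b(\phi(\mathbf v))$, define

$$r(\mathbf v,\mathbf y)=\frac{1+\phi(\mathbf v)+f_b(\mathbf y)}{R}\cdot\mathbb I\big(b\le I_0\ \text{ or at least $h-1$ bits of $\mathbf y$ agree with }x^\star\big).$$

Then $0\le r\le b/I$. In particular, a reward above $0.005$ requires all but one bit of $x^\star$.

Finally, choose the intervals so that $\mathcal N(0,1)$ gives memory mode $y$ mass proportional to $e^{\Lambda Z_i^0(y)}$, and clock mode $k$ mass proportional to $e^{\Lambda\mathbb I(k=0)}$. These intervals do not depend on the random keys or addresses.

### 3.3 Multi-Modal Policies Cannot Be Compressed

The two kinds of learner behave differently in this game.

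- Under DecSPG, the clock advances steadily and the memory agents' log-probabilities follow $\Lambda Z^b$. Their dominant modes spell one key. Their minor modes, each of inverse-polynomial mass, hold the keys needed later.
- A learner with little memory cannot retain a layer. It must repeatedly rediscover keys from neighboring layers, which doubles its work at each layer.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds for all $n,M\ge C$.*

*(i) There are $\eta,\epsilon\in(0,1]$ and an integer $K$, depending only on $n,M$, with $1/\eta,\,1/\epsilon,\,K\le(nM)^C$, such that for every realization of the game, every $\epsilon$-accurate run of DecSPG satisfies $J(\pi^K)\ge0.99$.*

*(ii) Consider any $S$-bit learner with $S\le cnM$ that uses at most $2^{cn}$ episodes. With probability at least $1-2^{-cn}$, none of its episodes has reward above $0.005$. Its output $\hat\pi$ satisfies $\mathbb E\,J(\hat\pi)\le0.01$. Probability and expectation are over the game and the learner.*

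By averaging, each such learner fails on some fixed game that DecSPG solves. Part (ii) allows exponentially large batches, so fitting a very accurate critic in each epoch does not help.

**Corollary 3.2.** *Let $\Pi$ be a class of action distributions with a TV cover of radius $\epsilon'$ and size at most $2^{cM}$. Consider any rule that computes the next policy in $\Pi^n$ from the epoch number, the current policy and a batch drawn from it. Round each agent's policy to the cover after every update. Then the conclusions of Theorem 3.1(ii) hold for this rule.*

Indeed, the rounded joint policy is a memory state with at most $2^{cnM}$ values.

For example, consider mixtures of $\kappa$ Gaussians whose absolute means, standard deviations and inverse standard deviations are at most $2^w$. Gridding the parameters gives a $2^{-w}$-cover of size $2^{O(\kappa w)}$. So $M=O(\kappa w)$ modes defeat every such rule. For single Gaussians with polynomially bounded parameters, $M=O(\log n)$ suffices, even when they are rounded no more coarsely than the error $\epsilon$ that DecSPG tolerates.

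## 4 Decentralized Diffusion Policy Learning

**Algorithm Design.** We use the following implementation of DDPL. Represent each mode by the median of $\mathcal N(0,1)$ restricted to that interval. In every epoch, each agent performs three steps.

1. It estimates $\bar Q_i$ on each mode by the mean reward of that mode in $B$ fresh episodes.
2. It draws $N$ actions from its current policy, rounds them to their representatives, and weights them by $\exp(\eta\widehat Q_i)$.
3. It minimizes the weighted denoising score matching loss, that is, the ISSM loss, over all score functions. Its next policy is the resulting $H$-step diffusion sampler, with the schedule of [1, 15], stopped at noise level $1$.

The minimizer is explicit. At each noise level it is the score of a Gaussian mixture with at most $M$ components.

**Theoretical Guarantee.** The error tolerance in Theorem 3.1(i) yields an end-to-end sample bound.

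**Theorem 4.1.** *For every $\zeta\in(0,1)$, there are $B,N,H\le\mathrm{poly}(n,M,\log(1/\zeta))$ such that, on every realization of the game in Theorem 3.1, this algorithm satisfies $J(\pi^K)\ge0.99$ with probability at least $1-\zeta$.*

## 5 When Gaussian Policies Suffice

We now also consider multi-step games. In each episode the learner fixes a stationary decentralized policy and observes one trajectory. The episode ends at a terminal state, or with probability $1-\gamma$ after each step.

The next proposition shows that the memory limit in Theorem 3.1 is necessary and nearly sharp. Part (ii) is the classical equivalence of behavioral and mixed strategies [16].

**Proposition 5.1.** *(i) On the games of Theorem 3.1, some $O(nM\log(nM))$-bit learner deploys only Gaussian policies, uses $\mathrm{poly}(n,M)$ episodes, and outputs a Gaussian policy of return at least $0.99$ with probability at least $0.9$.*

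*(ii) Consider a finite-state game whose rewards and transitions depend on actions only through known modes, and in which no state repeats within an episode. Any learner can be simulated, with arbitrarily small TV error and the same number of episodes, by a learner with unrestricted memory that deploys a new Gaussian policy in each episode.*

Revisited states break this simulation. The mechanism is the known advantage of randomization for memoryless policies under partial information [17, 18]. Call a distribution on $\mathbb R$ *unimodal* if it has a density that is nondecreasing up to some peak and nonincreasing after it, with an atom allowed at the peak.

**Proposition 5.2.** *For all $n,\kappa\ge1$, there is a random $n$-agent identical-interest Markov game with $O(n2^n)$ states, $1-\gamma=1/(20\kappa n)$ and optimal return $1$, with the following properties. A learner deploying mixtures of $4\kappa$ Gaussians finds a Gaussian policy of return at least $0.99$ in $O(n)$ expected episodes. Any learner whose deployed and output action distributions are mixtures of at most $\kappa$ unimodal laws has expected return at most $3(T+1)^22^{-n}$ after $T$ episodes, regardless of its memory.*

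## 6 Conclusions & Limitations

The exponential advantage of expressive policies proposed in [1] can hold against every finite-precision on-policy update rule for a small class. In our games, about one bit per mode is necessary and sufficient for efficient learning, up to constant and logarithmic factors. The advantage comes from minor modes, which retain information long before they become worth playing.

**Limitations.** The games are worst-case constructions, and the constants and polynomial degrees are large. We make no claim about typical benchmarks. Theorem 3.1(ii) does not cover infinite-precision parameters or unlimited replay, and Proposition 5.1 shows that some memory restriction is unavoidable. Theorem 4.1 assumes exact loss minimization and does not analyze neural network training.

## References

[1] Y. Zhang, H. Balim, N. Li. Decentralized diffusion policy learning for enhanced exploration in cooperative multi-agent reinforcement learning. arXiv:2605.07101, 2026.

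[2] R. Zhang, J. Mei, B. Dai, D. Schuurmans, N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. NeurIPS, 2022.

[3] V. Vu, R. Xu, J. Zhang, Y. Zhang. Expressivity and statistical trade-offs in diffusion policy learning. arXiv:2607.07967, 2026.

[4] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[5] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[6] S. Droste, T. Jansen, I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. Theory of Computing Systems, 2006.

[7] C. Witt. Population size versus runtime of a simple evolutionary algorithm. Theoretical Computer Science, 2008.

[8] T. Lengauer, R. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. Journal of the ACM, 1982.

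[9] C. Dwork, M. Naor, H. Wee. Pebbling and proofs of work. CRYPTO, 2005.

[10] S. Dziembowski, T. Kazana, D. Wichs. One-time computable self-erasing functions. TCC, 2011.

[11] G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. EC, 2023.

[12] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[13] C. Bennett. Logical reversibility of computation. IBM Journal of Research and Development, 1973.

[14] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[15] G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR, 2025.

[16] H. Kuhn. Extensive games and the problem of information. Contributions to the Theory of Games II, 1953.

[17] S. Singh, T. Jaakkola, M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. ICML, 1994.

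[18] D. Ghosh, J. Rahme, A. Kumar, A. Zhang, R. Adams, S. Levine. Why generalization in RL is difficult: epistemic POMDPs and implicit partial observability. NeurIPS, 2021.

## A Theoretical Results for Section 3

### A.1 Proof of Theorem 3.1(i)

We work with $\tilde r=Rr$ and set

$$\lambda=e^{-\Lambda},\quad\eta=\lambda R,\quad\epsilon=e^{-8\Lambda},\quad K=\Big\lceil\frac{(P-20)\Lambda}{\lambda}\Big\rceil,\quad\rho=nMe^{-\Lambda/3},\quad\delta=\frac1{4P^2}.$$

Both $P$ and $R$ are polynomial in $nM$. For large $C_0$ we therefore have $\eta\le1$, $4\rho+\lambda\le\delta$, and

$$Me^{-\Lambda}+K\big(\lambda R\rho+\lambda^2R^2+2\epsilon e^{6\Lambda}\big)\le\delta.\tag{1}$$

**Step 1: Stages and typical profiles.** For a position $\tau\le P-20$, define a set $\mathcal Y_\tau$ of memory profiles. If $|\tau-40b|\le3$ for some integer $b$, let $\mathcal Y_\tau=\{\mathbf y^b\}$. Otherwise let $\mathcal Y_\tau=\prod_i\{y_i^{b-1},y_i^b\}$ with $b=b(\tau)$. The *typical profiles* are

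$$\mathcal G_\tau=\{\mathbf v^{\tau-1},\mathbf v^\tau\}\times\mathcal Y_\tau,$$

with $\mathbf v^{-1}$ omitted when $\tau=0$.

Define occupation times recursively, starting from $U_\sigma^0=0$. The *stage* $\tau(t)$ is the smallest $\tau$ with $U_\tau^t<\Lambda/2$, and

$$U_\sigma^{t+1}=U_\sigma^t+\lambda\,\pi^t\big(\mathcal G_{\tau(t)}\cap\{\mathbf v=\mathbf v^\sigma\}\big).$$

The stage increases by at most one per epoch. In stage $\tau$, we have $U_\sigma=0$ for $\sigma>\tau$, and $U_\sigma$ no longer changes for $\sigma\le\tau-2$.

We prove by induction that for all $t\le K$,

$$\tau(t)\le P-20,\qquad\pi^t(\mathcal G_{\tau(t)})\ge1-\rho,\qquad\min_{i,y}\pi_i^t(y)\ge e^{-5\Lambda}.\tag{2}$$

**Step 2: Deviations from a typical profile.** The definitions of $f_b$ and $F_b$ give

$$f_b(\mathbf y^b)=F_{b+1}=f_{b+1}(\mathbf y^b).\tag{3}$$

For $\mathbf y\in\prod_i\{y_i^{b-1},y_i^b\}$ and any mode $y$ of memory agent $i$, they also give

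$$f_b(y,\mathbf y_{-i})-f_b(\mathbf y)=\tfrac1{40}\big(D_i^b(y)-D_i^b(y_i)\big).\tag{4}$$

For a switch this holds because $f_b$ is additive. For a write, $\mathbf y=\mathbf y^b$ and only the $i$th summand can become nonzero.

Take $(\mathbf v^\sigma,\mathbf y)\in\mathcal G_\tau$. By Lemma A.1, a deviation by one clock agent leaves $\phi$ in $[\tau-3,\tau+1]$. Either this range lies within one instruction, or it straddles a boundary $40b$ and $\mathbf y=\mathbf y^b$. By (3), the $f$ term is unchanged in both cases.

Whenever an instruction beyond $I_0$ is involved, all bits of $\mathbf y$ agree with $x^\star$. The indicator in the definition of $r$ thus equals $1$ before and after any single deviation.

Consequently, a clock deviation changes $\tilde r$ by exactly the change in $\phi$. A memory deviation changes it by (4) with $b=b(\sigma)$.

**Step 3: Log-probabilities in terms of occupation times.** Assume (2) for all epochs before $t$. For $t'<t$ and every mode $y$,

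$$\log\frac{\pi_i^{t'+1}(y)}{\pi_i^{t'}(y)}=\lambda\,\mathbb E_{\mathbf a\sim\pi^{t'}}\Big[\big(\tilde r(y,\mathbf a_{-i})-\tilde r(\mathbf a)\big)\mathbb I(\mathbf a\in\mathcal G_{\tau(t')})\Big]\pm\big(\lambda R\rho+\lambda^2R^2+2\epsilon e^{6\Lambda}\big).$$

The first error accounts for atypical profiles. The second bounds the difference between the log-normalizer and $\lambda\mathbb E\tilde r$, by Hoeffding's lemma. The third accounts for the inexact update, since every target probability is at least $e^{-5\Lambda-1}$.

Sum over epochs and apply (1) and Step 2. At every epoch up to and including $t$, a memory agent satisfies

$$\log\pi_i(y)=\Lambda Z_i^0(y)+\frac1{40}\sum_\sigma U_\sigma D_i^{b(\sigma)}(y)+\xi_i\pm\delta,\tag{5}$$

where $\xi_i$ does not depend on $y$.

For clock agent $i$, let $\sigma_k=i+(k-1)h$. For $k\ge1$, this is the move that takes the agent to mode $k$. Put $g_\sigma=(U_{\sigma-1}+U_\sigma)/2$ for $\sigma\ge1$, and $g_\sigma=\Lambda$ for $\sigma\le0$. Lemma A.1 gives

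$$\log\pi_i(k)=\alpha_i+z_k\pm\delta,\tag{6}$$

$$\alpha_i=-\Lambda+\tfrac12\sum_{k'\ge1}\big(U_{\sigma_{k'}-1}-U_{\sigma_{k'}}\big),\qquad z_k=g_{\sigma_k}-g_{\sigma_{k+1}}-2U_{\sigma_{k+1}+1}.$$

**Step 4: Timing errors accumulate only additively.** For a move $\sigma=\sigma_k$ of agent $i$, define

$$E_\sigma=-\Lambda+U_{\sigma-1}+\tfrac12\sum_{1\le k'<k}\big(U_{\sigma_{k'}-1}-U_{\sigma_{k'}}\big),$$

and put $E_\sigma=0$ for $\sigma\le0$. Subtracting the expressions for consecutive moves of this agent yields

$$U_{\sigma-1}=g_{\sigma-h}+E_\sigma-E_{\sigma-h}.\tag{7}$$

During stage $\sigma$, equation (6) becomes

$$\log\pi_i(k)=E_\sigma\pm\delta,\qquad\log\pi_i(k-1)=E_{\sigma-h}-U_\sigma\pm\delta.\tag{8}$$

Let $\tau=\tau(t)$. We claim that $|E_\sigma|\le2\delta$ at epoch $t$ for all $\sigma<\tau$, and argue by induction on $\sigma$.

At the last epoch of stage $\sigma\geq1$, we have $U_\sigma\ge\Lambda/2-\lambda$. So (8) and the bound on $E_{\sigma-h}$ give $\pi_i(k-1)\le e^{1-\Lambda/2}\le\rho$. Then (2) gives $\pi_i(k)\ge1-2\rho$, and (8) gives $|E_\sigma|\le\delta+4\rho$. Afterwards $E_\sigma$ changes by at most $\lambda$. This proves the claim.

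For the current stage, (8) and $\pi_i(k)\le1$ give $E_\tau\le\delta$. In (7), the term $g_{\sigma-h}$ is either $\Lambda$ or an average of two earlier occupation times. Induction on $\sigma$ therefore gives

$$|U_{\sigma-1}-\Lambda|\le4\delta\sigma\le\tfrac1P\quad(1\le\sigma<\tau),\qquad\tfrac\Lambda2\le U_{\tau-1}\le\Lambda+\tfrac1P,\qquad U_\tau<\tfrac\Lambda2,\tag{9}$$

where the middle statement is omitted for $\tau=0$. In particular,

$$\sum_\sigma U_\sigma=\tau\Lambda\pm(\Lambda/2+1).\tag{10}$$

Since $\sum_\sigma U_\sigma\le\lambda K\le(P-20)\Lambda+1$, we obtain $\tau\le P-20$.

**Step 5: Closing the induction.** Call a mode *atypical* if no profile in $\mathcal G_\tau$ uses it.

First consider the clock. By (9), all $g_\sigma$ lie in $[0,\Lambda+1]$, and

$$g_\sigma\ge\Lambda-1\ \ (\sigma\le\tau-2),\qquad g_{\tau-1}\ge\tfrac34\Lambda-1,\qquad g_{\tau+1}\le\tfrac14\Lambda,\qquad g_\sigma=0\ \ (\sigma\ge\tau+2).$$

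For the agent making move $\tau=\sigma_k\ge1$, we have $z_{k-1}+z_k=g_{\tau-h}\ge\Lambda-1$, while all its other values $z_{k'}$ are at most $2$. Every other agent has $z_k\ge\frac34\Lambda-1$ at its mode in $\mathbf v^\tau$, and $z_{k'}\le\frac14\Lambda+2$ elsewhere.

By (6), each atypical clock mode has log-probability at least $\Lambda/3$ below that agent's largest. The agent's log-probabilities also have range at most $4\Lambda+5$.

Next consider a memory agent. Let

$$\bar Z_i=Z_i^0+\frac1{40}\sum_{0\le\sigma<\tau}D_i^{b(\sigma)},$$

which interpolates linearly between $Z_i^{b-1}$ and $Z_i^b$ for $b=b(\tau)$. Equations (5) and (9) give

$$\log\pi_i(y)=\Lambda\bar Z_i(y)+\xi_i\pm\Lambda/20.$$

The function $\bar Z_i$ is at least $\frac12$ at one of $y_i^{b-1},y_i^b$, and at most $0$ at all other modes. If $|\tau-40b'|\le3$, then $\bar Z_i$ is within $3/40$ of $Z_i^{b'}$, so $y_i^{b'}$ leads every other mode by more than $\frac12$. Hence each atypical memory mode is also at least $\Lambda/3$ below the largest log-probability. The range of the log-probabilities is at most $4\Lambda$.

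The set $\mathcal G_\tau$ is a product set, so a union bound gives $\pi^t(\mathcal G_\tau)\ge1-nMe^{-\Lambda/3}$. Every mode has probability at least $e^{-4\Lambda-5}/M\ge e^{-5\Lambda}$. This proves (2) at epoch $t$, including the base case $t=0$.

**Step 6: Final return.** At epoch $K$, we have $\sum_\sigma U_\sigma\ge\lambda K(1-\rho)\ge(P-20)\Lambda-1$. By (10), $\tau(K)=P-20$, so all typical profiles belong to instruction $I$. At least $0.995I$ switches precede that instruction. Each typical profile therefore has

$$r\ge\frac{F_I}{R}\ge0.995\cdot\frac{h/20}{41+h/20}\ge0.994$$

for large $n$. Together with (2), this gives $J(\pi^K)\ge0.99$. ∎

### A.2 Proof of Theorem 3.1(ii)

Append one epoch in which the learner samples from its output policy. Fix the random tape, so that the learner is deterministic. Let $T$ be the total number of episodes, ordered by epoch and then by position in the batch. For small $c$ and large $n$,

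$$T\le2^{h/20},\qquad S\le qh/10.$$

**Step 1: What an episode reveals.** An episode *unlocks* if its instruction exceeds $I_0$ and at least $h-1$ of its bits agree with $x^\star$. Define the *locked game* by setting the reward to zero on all instructions beyond $I_0$. The learner chooses the same actions in both games up to and including the first unlocking episode. It therefore suffices to bound the probability of unlocking in the locked game.

For $\ell\le h$, an episode *hits* key $(\ell,j)$ if its instruction is $\mathrm{Write}(\ell,j)$, exactly one memory agent plays in the other bank, and the remaining memory agents play the slot and bits of that key.

The reward of an episode without a hit is a fixed, known function of its actions. The reward of a hit on $(\ell,j)$ is determined by its actions and by the identities and values of the bits in layers $\ell\pm1$ that have address $j$.

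**Step 2: Few keys can be produced from memory.** Let $\mathcal E$ be the event that, for some layer $2\le\ell\le h$, some epoch and some memory state, the run started from that epoch and state hits $q$ distinct keys of layer $\ell$ in one of two ways:

- (a) within its first epoch, or
- (b) by a time at which it has hit at most $3q$ distinct keys in each of the layers $\ell-1$ and $\ell+1$.

To bound $\mathbb P(\mathcal E)$, fix the layer, the starting epoch and state, and the set $\mathcal J\subseteq[m]$ of the first $q$ keys hit. For each key in $\mathcal J$, also fix the index of the first episode that hits it, and the value of the one bit absent from that episode. Including the choice between (a) and (b), there are at most $2hT\,2^{S+m}(2T)^q$ such descriptions.

Condition on all randomness except the $qh$ bits of the keys in $\mathcal J$ and their addresses. Regard these bits as lying in $m$ bins indexed by address. We construct a procedure that guesses all of them.

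In case (a), the batch is determined by the starting epoch and state. The procedure reads the keys from the designated episodes and the fixed extra bits.

In case (b), it simulates the run.

- Before the designated episode for $j\in\mathcal J$, it treats every attempt on key $(\ell,j)$ as a miss.
- At that episode it records the key, and it uses the recorded value afterwards.
- When a key $(\ell\pm1,j)$ is hit, it opens bin $j$ to compute the reward.

All other required information was fixed by the conditioning. The procedure stops when it has recorded all $q$ keys, and aborts if it would open more than $6q=m/2$ bins.

If the description is correct, the simulation is faithful and all $qh$ bits are guessed. By Lemma A.2, this has probability at most $(3/4)^{qh}\le2^{-0.41qh}$. Since $m=12q$, for large $h$ we obtain

$$\mathbb P(\mathcal E)\le2hT\,2^{S+m}(2T)^q2^{-0.41qh}\le2h\,2^{0.05h-q(0.26h-13)}\le2^{-h/10}.$$

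**Step 3: Work doubles at each layer.** Suppose $\mathcal E$ does not occur. For $2\le\ell_0\le h$, we claim that any interval of consecutive epochs of the actual run that hits $q$ distinct keys of some layer $\ell\in[\ell_0,h]$ has at least $2^{\ell_0-2}$ epochs.

This is immediate for $\ell_0=2$. Let $\ell_0\ge3$. Since (b) fails for the state at the start of the interval, the interval hits more than $3q$ keys of a neighboring layer $\ell'$. Here $\ell_0-1\le\ell'\le h$, because layer $h+1$ has no hits.

Since (a) fails, each epoch hits fewer than $q$ keys of layer $\ell'$. The shortest initial segment of epochs that hits $q$ of these keys therefore hits fewer than $2q$. The rest of the interval hits more than $q$. Applying the induction hypothesis to both parts proves the claim.

As $T<2^{h-2}$, the entire run hits fewer than $q$ keys of layer $h$.

**Step 4: The last key stays hidden.** Fix an episode index, together with the location of its one incorrect bit or the fact that there is none. There are $(h+1)T$ choices. Condition on all randomness except $x^\star$ and its addresses.

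Simulate the locked game from the start, opening bin $j$ whenever key $(h,j)$ is hit, and aborting if more than $m/2$ bins are needed. Outside $\mathcal E$, Step 3 shows that there is no abort. If the designated episode unlocks as described, it determines $x^\star$. By Lemma A.2,

$$\mathbb P(\text{some episode unlocks})\le\mathbb P(\mathcal E)+(h+1)T(3/4)^h\le2^{1-h/10}.$$

Every episode that does not unlock has reward at most $0.005$. Applying this to the appended epoch gives $\mathbb E J(\hat\pi)\le0.005+2^{1-h/10}\le0.01$. ∎

### A.3 Supporting Details

**Lemma A.1 (Clock deviations).** *Let $h\ge4$ and $\tau\le P-2$. Suppose clock agent $i$ deviates from $\mathbf v^\tau$ to mode $k'$. With $\sigma_k=i+(k-1)h$ and $k\ge1$, the change in $\phi$ is*

$$\begin{cases}\ \ \frac12+\frac12\big(\mathbb I(k'=k)-\mathbb I(k'=k-1)\big),&\tau=\sigma_k-1,\\-\frac12+\frac12\big(\mathbb I(k'=k)-\mathbb I(k'=k-1)\big),&\tau=\sigma_k,\\-2\,\mathbb I(k'=k-1),&\tau=\sigma_k+1,\\ \ \ 0,&\text{if none of these holds for any }k.\end{cases}$$

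*Proof.* The Hamming distance between $\mathbf v^\tau$ and $\mathbf v^{\tau'}$ is $\min(|\tau-\tau'|,h)$. So the only other path profiles reachable by one deviation are $\mathbf v^{\tau\pm1}$. For an off-path deviation $\mathbf v$, the set $A(\mathbf v)$ contains $\tau$ and has diameter at most $2$.

If $A(\mathbf v)$ contains $\sigma-1$ and $\sigma$, then $\mathbf v$ gives a third mode to the agent making move $\sigma$. In that case $A(\mathbf v)=\{\sigma-1,\sigma\}$ and $\phi(\mathbf v)=\sigma-\frac12$.

If $A(\mathbf v)$ contains $\sigma-1$ and $\sigma+1$, then $\mathbf v$ performs move $\sigma+1$ without move $\sigma$. In that case $\phi(\mathbf v)=\sigma-1$.

Otherwise $A(\mathbf v)=\{\tau\}$ and $\phi(\mathbf v)=\tau$. These cases give the stated values. ∎

**Lemma A.2 (Hidden bits).** *Place $d$ labeled independent uniform bits independently and uniformly into $m$ bins, where $m$ is even. A procedure that adaptively opens at most $m/2$ bins guesses all the bits with probability at most $(3/4)^d$.*

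*Proof.* We may assume that exactly $m/2$ bins are opened. Given the history, the unseen bits are uniform, and their locations are independent and uniform among the unopened bins. The number $W$ of bits left unseen thus has the same law as under a fixed opening order, namely $\mathrm{Bin}(d,1/2)$. The success probability is at most $\mathbb E\,2^{-W}=(3/4)^d$. ∎

## B Proof of Theorem 4.1

Suppose all updates so far were $\epsilon$-accurate. By (2), every mode has probability at least $e^{-5\Lambda}$. We show that the next update is $\epsilon$-accurate for all agents, except with probability $\zeta/K$.

**Step 1: Critic.** Given an agent's mode, the observed rewards are independent, lie in $[0,1]$, and have mean $\bar Q_i$. Chernoff's and Hoeffding's inequalities show that $B=O(e^{5\Lambda}\epsilon^{-2}\log(nMK/\zeta))$ gives $|\widehat Q_i-\bar Q_i|\le\epsilon/8$ on all modes. Since $\eta\le1$, the target changes by at most $\epsilon/4$ in TV.

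**Step 2: Importance sampling.** The weights lie in $[1,e]$. By Hoeffding's inequality, $N=O(M^2\epsilon^{-2}\log(nMK/\zeta))$ makes the weighted mode frequencies accurate to $\epsilon/4$ in TV. Up to a positive factor, the ISSM loss is the denoising score matching loss of the weighted empirical law. Its minimizer is the exact score of that law at every noise level.

**Step 3: Sampler.** We use Theorem 1 of [15] in dimension one. If $\mathbb E|X_0|$ is at most a fixed power of $H$, the exact-score sampler stopped at level $1$ is within TV distance $O(\log^3H/H)$ of

$$X_1=\sqrt{1-\beta_1}\,X_0+\sqrt{\beta_1}\,W.$$

Here $W\sim\mathcal N(0,1)$ is independent of $X_0$, and $\beta_1=H^{-c'}$ for a large constant $c'$.

Each interval has standard Gaussian mass at least $e^{-5\Lambda}$. Its representative therefore has magnitude $O(\sqrt\Lambda)$ and distance at least $e^{-5\Lambda}$ from its endpoints. For $H=\mathrm{poly}(n,M)$, the sampler error is at most $\epsilon/4$, as is the probability that $X_1$ leaves the mode of $X_0$.

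The four errors sum to at most $\epsilon$. A union bound over epochs and Theorem 3.1(i) complete the proof. ∎

## C Theoretical Results for Section 5

*Proof of Proposition 5.1.* For (i), store a table of all mode probabilities, rounded to multiples of an inverse integer no larger than $\epsilon/(4M)$. In each episode, sample one mode per agent from the table and deploy a narrow Gaussian at its representative. Choose the variance so that, with probability at least $0.99$, no action in the whole run leaves its intended mode.

Accumulate counts and rewards, rounded to inverse-polynomial precision, for each mode. Update the table after every $B$ episodes. This takes $O(nM\log(nM))$ bits. By Step 1 of Appendix B, it produces an $\epsilon$-accurate run with high probability. Finally, sample a profile from the table and output a narrow Gaussian there. Step 6 of Appendix A.1 gives the claimed return.

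For (ii), before each episode draw an independent action for every agent and state from the policy to be simulated. Deploy a narrow Gaussian inside each drawn action's mode, and report the drawn actions to the simulated learner. No draw is used twice, so the trajectory has the correct law unless a Gaussian leaves its mode. The probability of that event can be made arbitrarily small. ∎

*Proof of Proposition 5.2.* **Step 1: The game.** Draw a secret $x\in\{\pm1\}^n$ and *open doors* $o(\nu,i)\in[4\kappa]$ for $\nu\in[2^n]$ and $i\in[n]$, all independently and uniformly. Door $o$ is the interval $[o-0.05,o+0.05]$. The complement of the doors is the *pit*.

At the initial state, if the signs of the actions equal $x$, the team receives $1$ and the episode ends. Otherwise it moves to $(\nu,1)$ for a uniform label $\nu$.

At $(\nu,i)$ with $i\le n$, only agent $i$ matters. The open door leads to $(\nu,i+1)$, any other door leaves the state unchanged, and the pit ends the episode. At $(\nu,n+1)$, the reward is the fraction of action signs that agree with $x$, and the episode ends. All other rewards are zero.

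**Step 2: Upper bound.** Under uniform choice among the doors, the expected time to reach the last state is at most $5\kappa n$, so the probability of earlier random termination is at most $1/4$. A uniform mixture of $4\kappa$ sufficiently narrow Gaussians therefore reaches that state, or reveals $x$ at the start, with probability at least $1/2$.

The all-plus pattern and its $n$ single flips determine $x$ in $n+1$ visits. A narrow Gaussian at $x$ in the initial state then has return at least $0.99$.

**Step 3: Lower bound.** Consider a mixture $\mu$ of at most $\kappa$ unimodal laws. At most $\kappa$ of the intervals $(o-\frac12,o+\frac12)$ contain a component's peak. For every other $o$, monotonicity of each component gives

$$\mu(\text{door }o)\le\frac{0.1}{0.45}\,\mu(\text{pit}).$$

Such a door is reached before the pit with probability at most $1/4$. Averaging over a uniform open door, the probability of passing a state is at most $1/2$.

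Treat the output policy as episode $T+1$. Run the learner in the modified game where the initial state always leads onward and every reward is zero. This run is independent of $x$. It agrees with the true run until an initial action matches $x$ or a last state is reached.

A match has probability at most $(T+1)2^{-n}$. A repeated label has probability at most $(T+1)^22^{-n}$. For a new label, the open doors are independent of the deployed policy, so the last state is reached with probability at most $2^{-n}$. Summing these probabilities bounds the expected return by $3(T+1)^22^{-n}$. ∎
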